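\documentclass[aps,amsmath,amssymb,pre,onecolumn]{revtex4}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sdma}{\sigma^2_{\rm DMA}}

\begin{document}
\title{Centered Detrending Moving Average: \\ A Short Proof of the Mean-Square Scaling Laws for Power-Law Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The centered Detrending Moving Average (DMA) of even order $m$ estimates scaling exponents of time series that carry trends. Carbone and Kiyono derived its performance from frequency responses computed order by order and then approximated. Here these results are proved by one short argument for all even $m$, in discrete time, without computing any response function. The method removes polynomial trends up to degree $m$ and not beyond. If the spectrum behaves as $f^{-\beta}$ near zero, with $-1<\beta<2m+3$, and is bounded away from the origin, the expected DMA variance is asymptotic to a positive multiple of $n^{\beta+1}$ for large windows $n$. For $\beta\ge 2m+3$ and random-phase Fourier series much longer than the window, the scaling exponent saturates at the conjectured value $m+2$, with a logarithmic correction at the threshold.
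\end{abstract}

\maketitle

\section{Introduction}

Measured signals often combine long-range correlated fluctuations with slow trends, which must be removed before a scaling exponent $\alpha$ can be estimated. Detrended fluctuation analysis (DFA) does this by polynomial fits in disjoint boxes~\cite{Peng}. The detrending moving average (DMA) uses a sliding window~\cite{Alessio,ACT}.

Carbone and Kiyono~\cite{CK} reached four conclusions on the centered DMA of even order $m$, written DMA$_m$. It removes trends of degree $m$. Its frequency response resembles that of DFA$_{m+1}$. A spectrum $f^{-\beta}$ gives $\alpha=(\beta+1)/2$, which is the Hurst exponent for fractional Gaussian noise (fGn). Finally, $\alpha$ cannot exceed $m+2$. Following Kiyono's work on DFA~\cite{K15}, they solve the least-squares problem for a sinusoid in continuous time at $m=0,2,4$, expand each answer, and integrate a two-branch approximation of it against the spectrum. The error of the approximation is not bounded, and the limit $m+2$ is conjectured for general $m$.

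Related treatments also rest on explicit calculation. The DMA variance of fractional Brownian motion is worked out in Refs.~\cite{AC,ACT}, and exact frequency responses in Ref.~\cite{KT}. H\"oll, Kiyono and Kantz~\cite{HKK} use the autocovariance and check trend removal up to degree six by computer algebra. For DFA, L{\o}vsletten~\cite{Lov} treats exponents in $(0,1)\cup(1,2)$ by expanding a weight function.

The aim of this paper is to show that no such calculation is needed. Once the window is rescaled to unit length, the DMA residual is a bounded linear functional that converges as the window grows and has its first nonzero moment at degree $m+2$. Taylor's formula and dominated convergence do the rest. The normal equations are never solved, and neither the continuous-time nor the two-branch approximation is made.

The tools are classical, and the contribution is their assembly into a short and complete proof. The route through the single-frequency response is that of Refs.~\cite{K15,CK}. Deducing a power law from vanishing moments is standard for wavelets; see Moulines, Roueff and Taqqu~\cite{MRT}. The limit of the rescaled fit is the equivalent kernel of local polynomial regression~\cite{FG}. The moving polynomial is the Savitzky--Golay filter~\cite{SG}, whose first nonzero moment is known from the theory of discrete Chebyshev polynomials~\cite{PS,SB}. We replace that theory by a test on a square, the device that limits the degree of Gaussian quadrature.

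Section II defines the algorithm and the signals, and states the result. Section III proves it. The Appendix, which the proof does not use, recovers the explicit constants of Ref.~\cite{CK}.

\section{Detrending Moving Average algorithm}

Fix an even $m\ge0$, since an odd order gives the same result as the preceding even one~\cite{ACT,CK}. Put
\[
p=m+2 ,
\]
and let the window $n=2h+1$ be odd and larger than $p$. Shorter windows are fitted exactly. Let $y$ be the cumulative sum of a series $x(1),\dots,x(N)$, with $N\ge n$, so that $\Delta y(j)=y(j)-y(j-1)=x(j)$. Fit a polynomial of degree at most $m$ to $y(j-h),\dots,y(j+h)$ by least squares, and call its central value $\tilde y_n(j)$. The residual and the DMA variance are
\begin{equation}
r_n(j)=y(j)-\tilde y_n(j),\qquad
\sdma(n)=\frac1{N-n+1}\sum_{j=h+1}^{N-h}r_n(j)^2 .
\end{equation}
The single-frequency response $\overline\Phi^2(n,f,A)$, for $0<f\le1/2$, is the mean of $\sdma(n)$ for $x(j)=A\cos(2\pi fj+\theta)$ over a uniform phase $\theta$. The response of DFA$_{m+1}$ is defined likewise, from the mean square residual of a fit of degree $m+1$ over a box of $n$ points.

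\subsection{Signals with power-law spectrum}

Let $S\ge0$ be a measurable function on $(0,1/2]$ such that, for some $\beta>-1$,
\begin{equation}\label{S}
f^{\beta}S(f)\ \text{is bounded},\qquad f^{\beta}S(f)\to S_0>0\quad(f\to0).
\end{equation}
Reference~\cite{CK} uses both an integral over frequencies and a sum over the harmonics of a finite record, so we consider two models.

\emph{Model C (continuous spectrum).} The difference $\Delta^{m+1}x$ is weakly stationary, with mean zero and one-sided spectral density $(2\sin\pi f)^{2m+2}S(f)$. This density is integrable exactly when $\beta<2m+3$. The model contains every stationary $x$ with density $S$, and also nonstationary inputs such as fractional Brownian motion. The density of fGn with Hurst exponent $0<H<1$ is proportional to $\sin^2(\pi f)\sum_{k\in\mathbb Z}|f+k|^{-2H-1}$~\cite{Beran}, which satisfies Eq.~(\ref{S}) with $\beta=2H-1$.

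\emph{Model F (finite Fourier series).} For any $\beta>-1$,
\begin{equation}
x(j)=\sum_{k=1}^{\lfloor N/2\rfloor}\sqrt{2S(k/N)/N}\,\cos(2\pi kj/N+\theta_k),
\end{equation}
with independent uniform phases $\theta_k$. This model gives a meaning to steep spectra, for which the frequency integral in Ref.~\cite{CK} diverges at zero.

\subsection{Performance features}

We write $a\simeq b$ for $a/b\to1$. The exponent $\alpha$ refers to the growth $n^{2\alpha}$ of the ensemble mean $\E\,\sdma(n)$, as in the phase-averaged analysis of Ref.~\cite{CK}.

\medskip\noindent\textbf{Theorem.} Let $m\ge0$ be even, $p=m+2$, and $n>p$ odd.
\begin{description}
\item[(i)] Adding a polynomial of degree at most $m$ to $x$ leaves $\sdma(n)$ unchanged. If $x$ is a polynomial of degree $m+1$ with leading coefficient $c$, then $\sdma(n)=(c\mu_n/p)^2n^{2p}$, where $\mu_n\ne0$ and $\mu_n\to\mu_\infty\ne0$.

\item[(ii)] Put $\kappa_n=(2\pi)^p|\mu_n|/p!$. Uniformly in $n$, for $0<f\le1/2$ and $A\neq0$,
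\begin{equation}\label{branches}
\overline\Phi^2(n,f,A)\simeq\frac{A^2}{8\sin^2\pi f}\times
\begin{cases}\kappa_n^2\,(nf)^{2p}, & nf\to0,\\ 1, & nf\to\infty.\end{cases}
\end{equation}
The same holds for DFA$_{m+1}$, with $\kappa_n$ replaced by another positive sequence with a positive limit.

\item[(iii)] Assume Eq.~(\ref{S}) with $-1<\beta<2m+3$. Let $n\to\infty$, either in model C or in model F with $n/N\to0$. Then
\begin{equation}
\E\,\sdma(n)\simeq C_{m,\beta}\,S_0\,n^{\beta+1},\qquad 0<C_{m,\beta}<\infty .
\end{equation}
Thus $\alpha=(\beta+1)/2$, and $\alpha=H$ for fGn.

\item[(iv)] Assume Eq.~(\ref{S}) with $\beta\ge2m+3$. In model F, as $n\to\infty$ and $n/N\to0$,
\begin{equation}
\E\,\sdma(n)\simeq\frac{S_0\kappa_\infty^2}{4\pi^2}\,n^{2p}\times
\begin{cases}\ln(N/n), & \beta=2m+3,\\ \zeta(\beta-2m-2)\,N^{\beta-2m-3}, & \beta>2m+3,\end{cases}
\end{equation}
where $\zeta$ is the Riemann zeta function. Thus $\alpha$ saturates at $m+2$.
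\end{description}

\section{Analytical derivation of the performance features}

Below, $C$ denotes constants that depend only on $m$ and, where a spectrum is involved, on the bound in Eq.~(\ref{S}).

\subsection{Detrending Power Degree}

Rescale the window to $|t|\le1/2$. For a continuous function $\phi$ on this interval, set
\[
\langle\phi\rangle_n=\frac1n\sum_{l=-h}^{h}\phi(l/n),\qquad
\langle\phi\rangle_\infty=\int_{-1/2}^{1/2}\phi(t)\,dt .
\]
From now on, statements about the rescaled window include $n=\infty$. A nonzero real polynomial $Q$ of degree at most $p$ has fewer than $n$ roots, so $\langle Q^2\rangle_n>0$. In particular the matrix $B_n=(\langle t^{a+b}\rangle_n)_{a,b=0}^m$ is invertible.

By the normal equations, the fit to $\phi$ has coefficient vector $B_n^{-1}(\langle t^a\phi\rangle_n)_{a=0}^m$. The residual at the center is therefore
\begin{equation}
R_n[\phi]=\phi(0)-\langle K_n\phi\rangle_n,\qquad K_n(t)=\sum_{a=0}^m(B_n^{-1})_{0a}\,t^a\not\equiv0,
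\end{equation}
and $r_n(j)=R_n[y(j+nt)]$. We need only two facts about $R_n$.

First, Riemann sums converge, so $B_n\to B_\infty$ and the coefficients of $K_n$ tend to those of $K_\infty$. Hence
\begin{equation}\label{stable}
|R_n[\phi]|\le C\max|\phi|,\qquad R_n[\phi]\to R_\infty[\phi]\quad(n\to\infty).
\end{equation}

Second,
\begin{equation}\label{moments}
R_n[t^a]=0\quad(0\le a<p),\qquad \mu_n:=R_n[t^p]\ne0 .
\end{equation}
Indeed, powers up to $t^m$ are fitted exactly. The power $t^{m+1}$ is odd, so by symmetry and uniqueness its fit is odd, and both vanish at $0$. If $\mu_n$ were zero too, $R_n$ would annihilate $t^2K_n$, whose degree is at most $p$. But
\begin{equation}
R_n[t^2K_n]=-\langle(tK_n)^2\rangle_n<0 .
\end{equation}

Now let $x$ be a polynomial of degree $q$ with leading coefficient $c$. Then $y(j+nt)$ is a polynomial in $t$ with leading term $c\,(nt)^{q+1}/(q+1)$. By Eq.~(\ref{moments}), $r_n(j)=0$ for $q\le m$, and $r_n(j)=c\mu_nn^p/p$ for $q=m+1$. Since $r_n$ is linear in $x$, and $\mu_n\to\mu_\infty$ by Eq.~(\ref{stable}), this proves (i).

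\subsection{Frequency Response}

Put $g_n(u)=R_n[e^{2\pi\ii ut}]$. The cumulative sum of $e^{2\pi\ii fj}$ is $e^{2\pi\ii fj}/(1-e^{-2\pi\ii f})$ plus a constant. Taking the residual removes the constant and multiplies the wave by $g_n(nf)$. Passing to real parts and averaging over the phase gives
\begin{equation}\label{response}
\overline\Phi^2(n,f,A)=\frac{A^2\,|g_n(nf)|^2}{8\sin^2\pi f}.
\end{equation}

Write $e^{2\pi\ii v}$ as its Taylor polynomial of degree $p-1$ plus $v^p\rho(v)$. Here $\rho$ is continuous and $\rho(0)=(2\pi\ii)^p/p!$. By Eq.~(\ref{moments}) the polynomial drops out:
\begin{equation}\label{factor}
g_n(u)=u^p\,G_n(u),\qquad G_n(u)=R_n[t^p\rho(ut)],\qquad |G_n(0)|=\kappa_n>0 .
\end{equation}
Apply Eq.~(\ref{stable}) to $G_n$ for $0\le u\le1$ and to $g_n$ for $u\ge1$. This yields
\begin{equation}\label{bound}
|G_n(u)|\le C\min(1,u^{-p}).
\end{equation}
Equation~(\ref{stable}) also gives $G_n(u)\to G_\infty(u)$ and $|G_n(u)-G_n(u')|\le C\max_t|\rho(ut)-\rho(u't)|$. Thus the $G_n$ are equicontinuous at every point, and
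\begin{equation}\label{conv}
G_n(u_n)\to G_\infty(u)\quad\text{whenever } u_n\to u\in[0,\infty).
\end{equation}
Parts (iii) and (iv) will follow from Eqs.~(\ref{response})--(\ref{conv}). Before that we settle (ii).

The first branch of Eq.~(\ref{branches}) follows from Eq.~(\ref{factor}), equicontinuity at $0$, and $\inf_n\kappa_n>0$. For the second, any sum of consecutive terms $e^{2\pi\ii fl}$ has modulus at most $1/\sin\pi f\le1/(2f)$. Summation by parts then gives
\begin{equation}\label{osc}
|\langle t^ae^{2\pi\ii nft}\rangle_n|\le C/(nf)\qquad(0\le a<p),
\end{equation}
so that $|g_n(nf)-1|\le C/(nf)$.

For DFA$_{m+1}$, Eq.~(\ref{response}) holds by the same derivation, with $|R_n[\phi]|$ replaced by the seminorm
\[
D_n[\phi]=\min_{\deg Q<p}\langle|\phi-Q|^2\rangle_n^{1/2}\le\max|\phi| .
\]
As before, $D_n[e^{2\pi\ii ut}]=u^pD_n[t^p\rho(ut)]$, and as $u\to0$ the last factor tends to $|\rho(0)|D_n[t^p]$ uniformly in $n$. The numbers $D_n[t^p]$ are positive since $p<n$, and they tend to $D_\infty[t^p]>0$ since the moments converge. This is the first branch. The inverse moment matrices of size $p$ are bounded because they converge, so by Eq.~(\ref{osc}) the fit to $e^{2\pi\ii nft}$ is $O(1/(nf))$. Hence $D_n[e^{2\pi\ii nft}]\to1$ as $nf\to\infty$, and (ii) is proved.

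\subsection{Asymptotic Scaling Behavior}

Let $\lambda$ be Lebesgue measure in model C, and let it put mass $1/N$ at each point $k/N$, $k\ge1$, in model F. For every $n$,
\begin{equation}\label{spectral}
\E\,\sdma(n)=\int_{(0,1/2]}\frac{|g_n(nf)|^2}{4\sin^2\pi f}\,S(f)\,d\lambda(f).
\end{equation}
In model F this is the sum of the responses (\ref{response}), since the independent phases cancel the cross terms. In model C, note that a linear function of the window that vanishes on polynomials of degree below $p$ depends only on the $p$th differences. So $r_n$ is a finite moving average of $\Delta^py=\Delta^{m+1}x$. Inserting $y(j)=e^{2\pi\ii fj}$ shows that its squared gain is $|g_n(nf)|^2/(2\sin\pi f)^{2p}$. Integrating this against the density of $\Delta^{m+1}x$ gives Eq.~(\ref{spectral}).

Let $L(f)=f^{\beta+2}S(f)/(4\sin^2\pi f)$ for $0<f\le1/2$, and $L(f)=0$ for $f>1/2$. By Eq.~(\ref{S}), $L$ is bounded and tends to $S_0/(4\pi^2)$ at zero. With
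\[
s=\beta+2-2p=\beta-2m-2,\qquad W_n(u)=L(u/n)\,|G_n(u)|^2,
\]
Eqs.~(\ref{factor}) and (\ref{spectral}) become
\begin{equation}\label{master}
\E\,\sdma(n)=n^{2p}\int_0^\infty W_n(nf)\,f^{-s}\,d\lambda(f).
\end{equation}
By Eqs.~(\ref{bound}) and (\ref{conv}),
\begin{equation}\label{W}
0\le W_n(u)\le C\min(1,u^{-2p}),\qquad
W_n(u_n)\to W(u):=\frac{S_0}{4\pi^2}|G_\infty(u)|^2
\end{equation}
whenever $0<u_n\to u\in[0,\infty)$. The function $W$ is continuous, and $W(0)=S_0\kappa_\infty^2/(4\pi^2)>0$. The outcome now depends on whether $f^{-s}$ is integrable at zero.

Suppose $\beta<2m+3$, that is, $s<1$. The substitution $u=nf$ turns Eq.~(\ref{master}) into
\begin{equation}
\frac{\E\,\sdma(n)}{n^{\beta+1}}=\int_0^\infty W_n(\bar u)\,\bar u^{-s}\,du .
\end{equation}
Here $\bar u=u$ in model C, while in model F, $\bar u$ is $u$ rounded up to a multiple of $n/N$. In both cases $\bar u\ge u$ and $\bar u\to u$. Let $M(u)=u^{-\max(s,0)}$ for $u\le1$ and $M(u)=u^{-\beta-2}$ for $u>1$. This function is nonincreasing, and it is integrable because $s<1$ and $\beta>-1$. By Eq.~(\ref{W}) the integrand is at most $CM(\bar u)\le CM(u)$ and tends to $W(u)u^{-s}$. Dominated convergence proves (iii), with
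\begin{equation}
C_{m,\beta}=\frac1{4\pi^2}\int_0^\infty\frac{|g_\infty(u)|^2}{u^{\beta+2}}\,du .
\end{equation}
This constant is positive because $W>0$ near zero.

\subsection{Upper limit of the scaling exponent}

Suppose $\beta\ge2m+3$, that is, $s\ge1$. In model F, Eq.~(\ref{master}) reads
\begin{equation}
\E\,\sdma(n)=n^{2p}N^{s-1}\sum_{k\ge1}\frac{W_n(kn/N)}{k^{s}} .
\end{equation}
By Eq.~(\ref{W}) the numerators are uniformly bounded, and each tends to $W(0)$. For $s>1$ the sum therefore tends to $W(0)\zeta(s)$.

For $s=1$, fix $\eta>0$. By Eq.~(\ref{W}) there is $\epsilon>0$ such that $|W_n(u)-W(0)|\le\eta$ for $0<u\le\epsilon$ and all large $n$. The terms with $k\le\epsilon N/n$ add up to $W(0)\ln(N/n)$ with an error of at most $\eta\ln(N/n)+O(1)$. The other terms add up to at most $C(N/n)^{2p}\sum_{k>\epsilon N/n}k^{-1-2p}=O(1)$. Both $O(1)$ bounds may depend on $\epsilon$. Dividing by $\ln(N/n)\to\infty$ and then letting $\eta\to0$ completes the proof of (iv). \hfill$\square$

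\section{Conclusion}

For the centered DMA of any even order $m$, the two properties (\ref{stable}) and (\ref{moments}) of a least-squares fit imply the following.
\begin{itemize}
\item The detrending power degree is exactly $m$.
\item DMA$_m$ and DFA$_{m+1}$ have the same low-frequency exponent and the same large-scale plateau in their responses.
\item For spectra satisfying Eq.~(\ref{S}) with $-1<\beta<2m+3$, the expected variance has exponent $\alpha=(\beta+1)/2$. For fGn this is $H$.
\item For steeper spectra, realized as random-phase Fourier series with $1\ll n\ll N$, the exponent is $m+2$, with a logarithmic correction at $\beta=2m+3$.
\end{itemize}
The scaling statements concern ensemble means and not the sampling error of a single record. The numerical study of small windows in Ref.~\cite{CK} has not been repeated, but Eq.~(\ref{spectral}) is exact at every admissible $n$ and can be used for that purpose.

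\appendix

\section{Explicit constants}

Let $P_k$ be the Legendre polynomials and $\mathsf j_k$ the spherical Bessel functions. For real $v$ and $-1\le z\le1$ one has~\cite{DLMF}
\[
e^{\ii vz}=\sum_{k\ge0}(2k+1)\,\ii^k\,\mathsf j_k(v)P_k(z),\qquad
|\mathsf j_k(v)|\le\frac{|v|^k}{(2k+1)!!},\qquad
\mathsf j_k(v)=\frac{v^k}{(2k+1)!!}+O(v^{k+2}).
\]
Take $v=\pi u$ and $z=2t$. For $n=\infty$, the least-squares fit is the truncation of this orthogonal series at $k=m$. The number $\ii^kP_k(0)$ equals $2^{-k}\binom{k}{k/2}$ for even $k$ and vanishes for odd $k$. With $b_k=(2k+1)2^{-k}\binom{k}{k/2}$ we obtain
\begin{equation}
g_\infty(u)=1-\sum_{\substack{k\le m\\ k\ \rm even}}b_k\,\mathsf j_k(\pi u)
=\sum_{\substack{k\ge p\\ k\ \rm even}}b_k\,\mathsf j_k(\pi u),\qquad
\kappa_\infty=\frac{(\pi/2)^p}{(2p-1)!!}\binom{p}{p/2}.
\end{equation}
The continuous-time response of Ref.~\cite{CK}, for a window of length $T$, is $A^2g_\infty(fT)^2/(8\pi^2f^2)$. For $m=0,2,4$ we find $\kappa_\infty=\pi^2/6$, $\pi^4/280$ and $\pi^6/33264$. The low-frequency coefficients $\kappa_\infty^2/(8\pi^2)$ are then $\pi^2/288$, $\pi^6/627200$ and $\pi^{10}/8851949568$. For $m=0,2$, the trend coefficients $(\mu_\infty/p)^2$ are $1/576$ and $9/5017600$. All five values agree with Ref.~\cite{CK}.

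\end{document}
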